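# The Full Ranking of HITS Converges Slowly on Almost All Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that on almost every labelled tree of $N$ nodes, HITS (in exact arithmetic) needs $N^{\Omega(\log N)}$ iterations to settle the order of all nodes. The same holds with high probability on the random graph $G(N,d/N)$ for every fixed $d>0$, and for $d<1$ this bound is tight. The proof builds $n$-node trees of maximum degree 3 that require $2^{\Omega(n^2)}$ iterations, the worst possible for trees up to the constant in the exponent.

## 1 HITS

Kleinberg's HITS algorithm [6] orders the nodes of a graph by an *authority* score, computed together with an auxiliary *hub* score. Starting from $h^{(0)}\equiv1$, iteration $T=1,2,\dots$ sets
$$a^{(T)}(v)=\sum_{u\to v}h^{(T-1)}(u),\qquad h^{(T)}(v)=\sum_{v\to u}a^{(T)}(u).$$
We omit the usual normalization, which does not affect ranks, and assume exact arithmetic. Our graphs are simple and undirected, each edge standing for two opposite links.

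If $A$ is the adjacency matrix, then $s^t(v)=(A^t\mathbf 1)(v)$ counts the walks of length $t$ starting at $v$, and
$$a^{(T)}(v)=s^{2T-1}(v).$$
In particular, the score of a node depends only on its connected component.

## 2 Worst-Case vs. Typical Convergence in Rank

We use the notion of convergence of Peserico and Pretto [8], applied to the entire ranking.

**Definition 1.** Let $\mathrm{Top}^T_k$ be the set of nodes that fewer than $k$ nodes strictly outscore at iteration $T$. HITS *converges on $h$ of the top $k$ ranks in $\tau$ steps* if $|\bigcap_{T\ge\tau}\mathrm{Top}^T_k|\ge h$. We write $\tau(G)$ for the least $\tau$ for which this holds on $G$ with $h=k$, for every $k$.

A pair of nodes is *settled* at $T$ if the sign ($+$, $0$ or $-$) of its score difference is constant from iteration $T$ on. It is *inverted* at $T$ if one node strictly leads at $T$ and the other strictly leads at all sufficiently late iterations. The number of inverted pairs is thus the Kendall distance, ignoring ties, from the eventual ranking.

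If all pairs are settled at $T$, then $\tau(G)\le T$. If some pair is inverted at $T$, then $\tau(G)>T$. Indeed, when $\tau(G)\le T$ we can greedily list all nodes as $x_1,x_2,\dots$ with $x_k\in\bigcap_{T'\ge T}\mathrm{Top}^{T'}_k$. By induction on $k$, no later $x_j$ outscores $x_k$ at any $T'\ge T$, since otherwise $x_j,x_1,\dots,x_{k-1}$ all would. Hence no pair is inverted.

Peserico and Pretto [8] construct graphs of $N\ge2k$ nodes that require $h^{\Omega(Nh/k)}$ iterations, and conjecture a worst case of $g^{\Theta(Nh/k)}$ for maximum degree $g$. Their later paper [9] adds upper bounds and treats weighted graphs. These results concern the worst case, and we know of no superpolynomial lower bound for a standard random graph model.

We obtain one by following Schwenk [10]: find a small subtree that forces the desired behaviour wherever it occurs, and show that it almost always occurs. Fuhlbrück et al. [2] use this method to find nonsimilar nodes with identical walk counts in almost all trees. The difficulty here is quantitative. A prescribed subtree can be expected to occur only if it has $n=O(\log N)$ nodes, so a delay exponential in $n$ is merely polynomial in $N$. Moreover, the graphs of [8] contain $K_{2,3}$, which almost never occurs in our models. We therefore construct trees of bounded degree whose delay is exponential in $n^2$.

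This requires extremely close eigenvalues. Raising an exponentially small number to a high power is Mignotte's device for producing close roots [7]. Abrams et al. [1] carry it over to nonsymmetric integer matrices and ask about symmetric ones. We realize it in trees, through a version of the classical fact that the arithmetic and harmonic means of two nearby numbers differ only to second order.

## 3 HITS Converges Slowly in Rank on Sparse Random Graphs

Informally, on the random graphs below the ranking is still changing after any polynomial number of iterations. Here $G(N,d/N)$ contains each edge independently with probability $d/N$, and *w.h.p.* means with probability tending to 1 as $N\to\infty$. Constants may depend on $d$.

**Theorem 1.** *Let $G$ be a uniformly random labelled tree on $N$ nodes, or the largest component of $G(N,d/N)$ for a fixed $d>1$. There are $c,C>0$ such that, for every $T=T(N)\to\infty$ with $T\le N^{c\ln N}$, w.h.p. $G$ has at least $Ne^{-C\sqrt{\ln T}}$ disjoint pairs inverted at $T$. W.h.p. $\tau(G)=N^{\Omega(\log N)}$.*

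**Theorem 2.** *Let $G=G(N,d/N)$ for a fixed $d>0$. There are $c,C,\epsilon>0$ such that, for every $T=T(N)\to\infty$ with $T\le N^{c\ln N}$, the following hold w.h.p.*

1. *At least $N^2e^{-C\sqrt{\ln T}}$ pairs have a score ratio that is at least $1+\epsilon$ at iteration $T$ but tends to $0$ as the iterations continue. Moreover, $\tau(G)=N^{\Omega(\log N)}$.*
2. *If $d<1$, at most $N^2e^{-c\sqrt{\ln T}}$ pairs are unsettled at $T$, and $\tau(G)=N^{\Theta(\log N)}$.*

**Theorem 3.** *The maximum of $\tau$ over trees with at most $n$ nodes is $2^{\Theta(n^2)}$. The lower bound holds for trees of maximum degree 3.*

These theorems concern the whole ranking, and we do not claim that the slow pairs lie near its top. The two nodes of each pair we exhibit have the same normalized score in the limit. As in Definition 1, their order is the one given by the iterates.

The proof is organized as follows. Lemmas 1 and 2 give an operation on pairs of trees that roughly doubles their size and squares their spectral discrepancy. We use it to build a tree $Y$, which Lemmas 3–5 show to be slow. Lemma 6 transfers this behaviour to an arbitrary host graph, and Lemma 7 finds the required subtrees in random graphs. Lemma 8 supplies the upper bounds.

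Write $[R_1,\dots,R_m]$ for the rooted tree whose root has the subtrees $R_1,\dots,R_m$, and $\bullet$ for a single node. Let $\rho$ denote spectral radius. For $R=[R_1,\dots,R_m]$ define
$$f_\bullet(\mu)=1,\qquad f_R(\mu)=\frac{\mu}{\mu-\sum_i f_{R_i}(\mu)}.$$
Call $\mu>0$ *admissible* for $R$ if every denominator in this recursion is positive. The numbers $\sqrt\mu/f$ are the pivots of Gaussian elimination on $\sqrt\mu\,I-A$ from the leaves upwards (cf. [4]). So $\mu$ is admissible exactly when $\mu>\rho(R)^2$. On that range $f_R$ is positive, continuous and, by induction, nonincreasing.

Substitution in the eigenvalue equations gives the following rule, where $R_x$ is the subtree rooted at $x$.

**(E)** Suppose $\mu$ is admissible for all $R_i$ and $\sum_if_{R_i}(\mu)=\mu$. Give the root of $R$ a positive value, and give every other node $x$ its parent's value times $f_{R_x}(\mu)/\sqrt\mu$. The result is a positive eigenvector, and $\rho(R)=\sqrt\mu$.

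Define
$$B=[[\bullet,\bullet],[\bullet,\bullet]],\qquad \mathsf LR=[\bullet,R],\qquad \mathsf V(R,S)=[[R],[S]],\qquad \mathsf VR=\mathsf V(R,R).$$
Call a tree *balanced* if it is obtained from copies of $B$ by applying $\mathsf L$ and $\mathsf V$. Let $J=[5.9,6]$.

**Lemma 1.** *If $R$ is balanced, then every $\mu\in J$ is admissible for $R$, $f_R\le9/4$ on $J$, and $f_R(6)=2$. Moreover, $f_{R_x}(6)\le2$ for all nodes $x$.*

*Proof.* At $\mu=6$ we have $f_{[\bullet,\bullet]}=3/2$ and $f_B=2$. If $f_R=f_S=2$, then $f_{\mathsf LR}=2$, $f_{[R]}=3/2$ and $f_{\mathsf V(R,S)}=2$.

By monotonicity it remains to consider $\mu=5.9$. For any trees $R,S$ for which this value is admissible and $f_R,f_S\le9/4$, the new denominators are positive and
$$f_{\mathsf LR}\le\frac{5.9}{2.65}<\frac94,\qquad f_{[R]}\le\frac{5.9}{3.65},\qquad f_{\mathsf V(R,S)}\le\frac{3.65}{1.65}<\frac94.\tag{1}$$
The last bound also covers $B$, since two leaves contribute $2\le9/4$. $\Box$

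**Lemma 2.** *For balanced $R,S$ and $\mu\in J$, there is $\kappa\in(0,1)$ such that, at $\mu$,*
$$f_{\mathsf V(\mathsf LR,\mathsf LS)}-f_{\mathsf L\mathsf V(R,S)}=\kappa\,(f_R-f_S)^2.$$

*Proof.* Put $x=\mu-f_R$ and $y=\mu-f_S$, so that $x,y\ge3.65$. Then $f_{[\mathsf LR]}=(x-1)/(x-2)$ and $f_{\mathsf V(R,S)}=xy/(xy-x-y)$. The sums of $f$ over the children of the two roots are therefore
$$\sigma=2+\frac1{x-2}+\frac1{y-2},\qquad \sigma'=2+\frac{x+y}{xy-x-y},$$
and
$$\sigma-\sigma'=\frac{(x-y)^2}{(x-2)(y-2)(xy-x-y)}.$$
This denominator exceeds 1. The values $f=\mu/(\mu-\sigma)$ and $f'=\mu/(\mu-\sigma')$ satisfy $f-f'=(\sigma-\sigma')ff'/\mu$, and $0<ff'/\mu\le(9/4)^2/5.9<1$. $\Box$

We use Lemma 2 twice. First, taking $R=S$ shows that the trees
$$W_1=\mathsf V\mathsf L^4B,\qquad W_2=\mathsf L^2\mathsf V\mathsf L^2B,\qquad W_3=\mathsf L^4\mathsf VB$$
have the same function $f$ on $J$. Second, let
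$$P_0=\mathsf LB,\quad Q_0=B,\qquad P_{j+1}=\mathsf V(\mathsf LP_j,\mathsf LQ_j),\quad Q_{j+1}=\mathsf L\mathsf V(P_j,Q_j).$$
Then $|P_j|+|Q_j|=28\cdot2^j-12$. From $f_B=(\mu-2)/(\mu-4)$ one computes
$$f_{P_0}-f_{Q_0}=\frac{2(6-\mu)}{(\mu-4)(\mu^2-6\mu+6)}.$$
The denominator exceeds 2 on $J$, so Lemma 2 gives
$$0<f_{P_j}(\mu)-f_{Q_j}(\mu)\le(6-\mu)^{2^j}\qquad(5.9\le\mu<6).\tag{2}$$

Now let $\ell=2^j\ge8$. Call $H=\mathsf L^\ell\bullet$ the *handle*, and one of its two deepest leaves its *tip*. Define three *arms*
$$X_1=[H,W_1,\mathsf L^\ell Q_j],\qquad X_2=[H,W_2,\mathsf L^\ell P_j],\qquad X_3=[H,W_3,\mathsf L^\ell P_j],$$
with roots $p_i$ and tips $b_i$. The tree $Y$ consists of the three arms and a node $z$ adjacent to $b_1,b_2,b_3$ (Fig. 1). It has $O(\ell)$ nodes and maximum degree 3.

```
            o           o    W_i    o           o
            |           |     |     |           |
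z --- b_i --o--- ... ---o--- p_i ---o--- ... ---o--- Q_j or P_j
            <- l nodes ->           <- l nodes ->
```
*Figure 1. One of the three arms of $Y$, attached to $z$.*

**Lemma 3.** *The radii $\rho_i=\rho(X_i)$ satisfy $\rho_2=\rho_3$ and*
$$6-(2/3)^\ell\le\rho_1^2<\rho_2^2<6,\qquad \rho_2^2-\rho_1^2\le(2/3)^{\ell^2}.$$

*Proof.* By (1), all of $J$ is admissible for $H$. At $\mu=6$ we have $2-f_{\mathsf LR}=2(2-f_R)/(5-f_R)$, whence $0<2-f_H(6)\le(2/3)^\ell<0.1$.

Let $F_i(\mu)$ be $\mu$ minus the sum of $f$ over the three subtrees of $p_i$. On $J$ it increases with slope at least 1, and $F_i(6)=2-f_H(6)$. So it has a unique zero $\mu_i$, which lies in $[6-(2/3)^\ell,6)$. By (E), $\mu_i=\rho_i^2$. Also $F_2=F_3$.

For balanced $R,S$ we have $f_{\mathsf LR}-f_{\mathsf LS}=(f_R-f_S)f_{\mathsf LR}f_{\mathsf LS}/\mu$, so $\mathsf L$ multiplies differences by a factor in $(0,1)$. Hence, by (2),
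$$F_1(\mu_2)=f_{\mathsf L^\ell P_j}(\mu_2)-f_{\mathsf L^\ell Q_j}(\mu_2)\in\big(0,(6-\mu_2)^\ell\big].$$
It follows that $0<\mu_2-\mu_1\le F_1(\mu_2)\le(2/3)^{\ell^2}$. $\Box$

The Perron vector $\psi$ of $Y$ can be found exactly. Root $Y$ at $z$ and take $\mu=6$. Then $f=6/(6-4)=3$ at $p_i$. At each of the $\ell$ nodes between $p_i$ and $b_i$ we get $f=6/(6-1-3)=3$, and at $b_i$ we get $f=2$. Since $2+2+2=6$, rule (E) gives $\rho(Y)=\sqrt6$ and equal values at $p_1,p_2,p_3$.

Normalize so that $\psi(p_i)=1$, and put $\theta=2/\sqrt6$. By (E) and Lemma 1,
$$\psi(z)=\theta^\ell,\qquad \psi(x)\le\theta^{\operatorname{dist}(x,p_i)}\quad(x\in X_i).$$
Let $\psi_i$ equal $\psi$ on $X_i$ and zero elsewhere. Let $\mathbf o$ be the indicator vector of the side of the bipartition of $Y$ that does not contain $p_1,p_2,p_3$.

**Lemma 4.** *There are constants $\nu\ge1$ and $w_1>w_2>w_3>0$ such that $\|\psi_i\|^2\to\nu$ and $\langle\psi_i,\mathbf o\rangle\to w_i$ as $\ell\to\infty$.*

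*Proof.* The copy of $P_j$ or $Q_j$ contributes $O(\ell\theta^\ell)$ to either sum. The root and the two paths with their leaves carry the same values in all three arms, and contribute convergent geometric series. It remains to compare the $W_i$.

Suppose a balanced tree $R$ hangs from a node of value 1. Let $q(R)$ be the sum of the squares of its values, and $m(R)$ the sum of its values at odd distance from that node.

The operation $\mathsf L^2$ adds a path with values $\theta,2/3$, whose leaves have values $1/3,\theta/3$. The operation $\mathsf V$ adds a node of value $\theta$ with two children of value $1/2$. Thus
$$q(\mathsf L^2R)=\tfrac{35}{27}+\tfrac49q(R),\qquad q(\mathsf VR)=\tfrac76+\tfrac12q(R),$$
$$m(\mathsf L^2R)=\tfrac43\theta+\tfrac23m(R),\qquad m(\mathsf VR)=\theta+m(R).$$
The two affine maps acting on $q$ share the fixed point $7/3$. They therefore commute, and $q(W_i)$ does not depend on $i$. On the other hand, $m(W_i)=m(\mathsf L^4B)+(2/3)^{i-1}\theta$, which strictly decreases with $i$. $\Box$

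So $p_1$ has a head start on $p_2$, while its arm grows very slightly more slowly.

**Lemma 5.** *There is $\epsilon>0$ such that, for all sufficiently large $\ell=2^j$ and all $T$ with $\ell\le T\le e^{\ell^2/3}$:*

1. *in the disjoint union of the arms, the ratio of the score of $p_1$ to that of $p_2$ is at least $1+\epsilon$ at iteration $T$, and tends to $0$ as the iterations continue;*
2. *in $Y$, the pair $\{p_1,p_2\}$ is inverted at $T$.*

*Proof.* Let $A$ be the adjacency matrix either of $Y$ or of $Y$ without the three edges at $z$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, with orthonormal eigenvectors $\xi_k$. Asymptotic notation refers to $\ell\to\infty$.

Deleting $p_1,p_2,p_3$ from $Y$ leaves six balanced trees and the tree $[R,R,R]$ rooted at $z$, where $R=[\mathsf L^{\ell-1}[\bullet]]$. By (1), $3f_R(5.9)\le3\cdot5.9/3.65<5.9$, so $5.9$ is admissible for all these trees. Cauchy interlacing gives $\lambda_4<\sqrt{5.9}$ for both choices of $A$.

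Let $\Pi$ be the orthogonal projection onto the span of $\xi_1,\xi_2,\xi_3$, and $\Pi'$ that onto the span of the $\psi_i$. The vector $(A-\sqrt6I)\psi_i$ is supported on $\{b_i,z\}$ and has norm $O(\theta^\ell)$. The bound on $\lambda_4$ then gives $\|(I-\Pi)\psi_i\|=O(\theta^\ell)$. The $\psi_i$ are orthogonal and have norm at least 1, and both projections have rank 3. Hence
$$\|\Pi-\Pi'\|=\|(I-\Pi)\Pi'\|=O(\theta^\ell).\tag{3}$$
Since $\|\mathbf o\|=O(\sqrt\ell)$, Lemma 4 yields
$$(\Pi\mathbf o)(p_i)=w_i/\nu+o(1).\tag{4}$$

For odd $t$ we have $s^t(p_i)=(A^t\mathbf o)(p_i)$. Changing the sign of $\xi_k$ on the support of $\mathbf o$ gives an eigenvector for $-\lambda_k$, which contributes the same amount to this quantity. Therefore
$$s^t(p_i)=2\sum_{k=1}^3\lambda_k^t\,\xi_k(p_i)\langle\xi_k,\mathbf o\rangle+O\big(\sqrt\ell\cdot5.9^{t/2}\big).\tag{5}$$
By Lemma 3 the error is $o(\rho_1^t)$, uniformly for $t\ge\ell$. Since $\ln(3/2)>1/3$, the same lemma gives
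$$(\rho_2/\rho_1)^t=1+o(1)\qquad\text{uniformly for }t\le2e^{\ell^2/3}.\tag{6}$$

*Part 1.* Without the edges at $z$, we may take $\xi_1,\xi_2,\xi_3$ to be the Perron vectors of the arms. By (4) and (5), $s^t(p_i)=2\rho_i^t(w_i/\nu+o(1))$, uniformly for odd $t\ge\ell$. The claim follows from $w_1>w_2$, (6) and $\rho_1<\rho_2$.

*Part 2.* Interlacing $Y$ with $Y-z$ gives $\lambda_2=\rho_2$ and $\rho_1\le\lambda_3\le\rho_2$. We first identify $\xi_2$.

Let $\phi_i$ be the Perron vector of $X_i$ with $\phi_i(p_i)=1$, extended by zero. By (E), $\phi_2(b_2)=\phi_3(b_3)>0$. If $A\xi=\rho_2\xi$, then
$$0=\langle(A-\rho_2I)\phi_2,\xi\rangle=\phi_2(b_2)\,\xi(z).$$
So $\xi(z)=0$, and $\xi$ satisfies the eigenvalue equation on each arm separately. It therefore vanishes on $X_1$ and is a combination of $\phi_2$ and $\phi_3$. The equation at $z$ makes it a multiple of $\phi_2-\phi_3$. Consequently
$$\lambda_3<\lambda_2,\qquad \xi_2(p_1)=0,\qquad \xi_2(p_3)=-\xi_2(p_2).$$
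By (3), $\xi_2$ is within $O(\theta^\ell)$ in norm of a combination of the $\psi_i$. Evaluating at the $p_i$ shows that $\xi_2=\xi_2(p_2)(\psi_2-\psi_3)+O(\theta^\ell)$. Taking norms gives $\xi_2(p_2)^2\to1/(2\nu)$.

Put $\gamma_k=(\xi_k(p_1)-\xi_k(p_2))\langle\xi_k,\mathbf o\rangle$. Since $\xi_1$ is proportional to $\psi$, we have $\gamma_1=0$ exactly. By the description of $\xi_2$ and by (4),
$$\gamma_2\to-\frac{w_2-w_3}{2\nu}<0,\qquad \gamma_2+\gamma_3\to\frac{w_1-w_2}{\nu}>0.$$
By (5), uniformly for odd $t\ge\ell$,
$$\frac{s^t(p_1)-s^t(p_2)}{2\lambda_3^t}=\gamma_2(\lambda_2/\lambda_3)^t+\gamma_3+o(1).$$
By (6) this is positive at $t=2T-1$. For any fixed large $\ell$, it tends to $-\infty$ as $t\to\infty$. $\Box$

Attaching $Y$ to another graph could destroy this balance, but two copies protect each other. Take copies $Y',Y''$ of $Y$, and join a new root $r$ to $p_1'$ and to $p_2''$. Call the resulting tree $Z$. A *limb* of a graph is an induced rooted subtree joined to the rest of the graph by exactly one edge, at its root.

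**Lemma 6.** *If $Z$ is a limb of any graph $G$, then for every $t$,*
$$s_G^t(p_1'')-s_G^t(p_2')=s_Y^t(p_1)-s_Y^t(p_2).$$

*Proof.* The walks from $p_1''$ and from $p_2'$ that avoid $r$ number $s_Y^t(p_1)$ and $s_Y^t(p_2)$ respectively.

Any other walk from $p_1''$ consists of a walk in $Y''$ from $p_1''$ to $p_2''$, a step to $r$, and an arbitrary continuation. Any other walk from $p_2'$ consists of a walk in $Y'$ from $p_2'$ to $p_1'$, a step to $r$, and an arbitrary continuation. Reversing the initial segment and moving it to the other copy is a length-preserving bijection between these two families. $\Box$

We use the following standard facts [3, Ch. 4; 5, Ch. 5] about random graphs on $N$ nodes.

- If the edge probability is $(d+o(1))/N$ with $d>1$, then w.h.p. one component has $(\eta+o(1))N$ nodes, where $\eta=\eta(d)>0$, and all others have $O(\log N)$ nodes.
- In $G(N,d/N)$ with $d<1$, w.h.p. every component has $O(\log N)$ nodes and at most one cycle. A given node lies in a component of more than $m$ nodes with probability at most $e^{-\delta m}$, where $\delta=d-1-\ln d>0$.

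**Lemma 7.** *In each case below there is $\beta>0$ with the following property. Let $R=R(N)$ be a rooted tree with $n\le(\ln N)/(2\beta)$ nodes, each having at most three children. Then w.h.p. at least $Ne^{-\beta n}$ disjoint copies of $R$ occur*

*(a) as limbs of a uniformly random labelled tree on $N$ nodes;*

*(b) as components of $G(N,d/N)$, for fixed $d>0$;*

*(c) as limbs of the largest component of $G(N,d/N)$, for fixed $d>1$.*

*Proof.* Let $M$ count the copies. In (c), count limbs in components of more than $\sqrt N$ nodes, which w.h.p. is the same thing.

Distinct copies are disjoint and nonadjacent. This is clear for components. Two limbs of a connected graph are sides of bridges, so they are nested, or cover the graph, or are disjoint and nonadjacent. For distinct limbs of size $n$ in a graph of more than $2n$ nodes, only the last is possible.

Let $\alpha\le n6^n$ count the automorphisms of $R$, root-preserving in (a) and (c). For $i=1,2$ there are $(1+o(1))(N^n/\alpha)^i$ ways to place an ordered list of $i$ disjoint copies on the $N$ labels. We compute the probability that a given placement occurs.

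In (a), we choose a tree on the remaining nodes and $i$ attachment points. By Cayley's formula the probability is
$$\frac{(N-in)^{N-in-2}(N-in)^i}{N^{N-2}}=(1+o(1))\big(N^{1-n}e^{-n}\big)^i.$$
In (b) it is
$$(d/N)^{i(n-1)}(1-d/N)^{inN+O(n^2)}=(1+o(1))\big((d/N)^{n-1}e^{-dn}\big)^i.$$
In (c), each copy also needs one edge to the remaining graph, which is independent of the edges touching the copies. W.h.p. that graph offers $(\eta+o(1))N$ suitable endpoints, and it never offers more than $N$. So the probability in (b) is multiplied by $(1+o(1))(d\eta)^i$.

In every case $\mathbb E[M(M-1)]=(1+o(1))(\mathbb EM)^2$. For a large enough constant $\beta$ we also have $\mathbb EM\ge2Ne^{-\beta n}\ge2\sqrt N$. Chebyshev's inequality gives $M\ge\mathbb EM/2$ w.h.p. $\Box$

The last lemma is a standard root separation argument. Upper bounds for general graphs appear in [9]; we need one for sparse graphs that does not depend on the maximum degree.

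**Lemma 8.** *In a graph with $n$ nodes and at most $n$ edges, all pairs are settled by iteration $e^{O(n^2)}$.*

*Proof.* Let $\mu_1>\mu_2>\cdots$ be the distinct nonzero eigenvalues of $A^2$. They are the roots of a monic polynomial $\chi\in\mathbb Z[x]$, and $\sum_i\mu_i\le\operatorname{tr}A^2\le2n$. The discriminant of $\chi$ is a nonzero integer, so $\prod_{i<j}(\mu_i-\mu_j)\ge1$. Bounding all factors but one by $e^{\mu_i}$ shows that every gap is at least $e^{-2n^2}$.

Fix two nodes. Since $A\mathbf 1$ is orthogonal to the kernel of $A^2$, their score difference is an integer sequence
$$\Delta_T=\sum_k\gamma_k\mu_k^{T-1},\qquad|\gamma_k|\le\sqrt2\,\|A\mathbf 1\|\le3n.$$
Write $(\chi(x)-\chi(y))/(x-y)=\sum_i\chi_i(y)x^i$, and let $\pi(y)=\sum_i\chi_i(y)\Delta_{i+1}\in\mathbb Z[y]$. Then $\pi(\mu_k)=\gamma_k\chi'(\mu_k)$, and $|\chi'(\mu_k)|\le(2n)^n$.

The product of the nonzero values $\pi(\mu_k)$ is, up to sign, a nonzero coefficient of the integer polynomial $\prod_k(x-\pi(\mu_k))$. So every nonzero $\gamma_k$ has $|\gamma_k|\ge(3n(2n)^n)^{-n}$.

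If all $\gamma_k$ vanish, the pair is always tied. Otherwise, since $\mu_{k+1}/\mu_k\le1-e^{-2n^2}/(2n)$, the first nonzero term outweighs all the others together from some iteration $O(e^{2n^2}n^3\log n)$ on. $\Box$

We can now prove the three theorems.

*Proof of Theorem 3.* Choose the largest $\ell=2^j$ for which $|Y|\le n$, so that $\ell=\Omega(n)$. Lemma 5(2) gives $\tau(Y)>\lfloor e^{\ell^2/3}\rfloor$. Lemma 8 gives the upper bound. $\Box$

*Proof of Theorems 1 and 2.* Given $T$, let $\ell$ be the least power of 2 with $e^{\ell^2/3}\ge T$. Then $\ell\to\infty$ and $\ell=O(\sqrt{\ln T})$, so Lemma 5 applies for large $N$. The trees $Z,X_1,X_2$ have $O(\sqrt{\ln T})$ nodes. If $c$ is small enough and $T\le N^{c\ln N}$, this is at most $(\ln N)/(2\beta)$, so Lemma 7 applies too.

By Lemma 7(a) and (c), the graphs of Theorem 1 w.h.p. contain $Ne^{-O(\sqrt{\ln T})}$ disjoint limbs $Z$. By Lemmas 5(2) and 6, each contains a pair inverted at $T$.

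By Lemma 7(b), $G(N,d/N)$ w.h.p. has $Ne^{-O(\sqrt{\ln T})}$ components isomorphic to $X_1$, and likewise for $X_2$. Lemma 5(1) applies to every copy of $p_1$ paired with every copy of $p_2$. This gives the pairs of Theorem 2(1).

In both cases Lemma 7 provides at least $\sqrt N$ copies. Taking $T=\lfloor N^{c\ln N}\rfloor$ therefore proves the lower bounds on $\tau$.

Finally let $d<1$. W.h.p. the union of any two components has $O(\log N)$ nodes and no more edges than nodes, so Lemma 8 gives $\tau(G)\le e^{O(\log^2N)}$. The same lemma provides an $m=\Omega(\sqrt{\ln T})$ such that two nodes are settled at $T$ whenever both lie in components of at most $m$ nodes. By Markov's inequality, w.h.p. at most $Ne^{-\delta m/2}$ nodes lie in larger components. Hence at most $N^2e^{-\delta m/2}$ pairs are unsettled, which proves Theorem 2(2) after decreasing $c$ if necessary. $\Box$

## 4 Conclusions and Open Problems

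Superpolynomially slow convergence of the full HITS ranking is typical for labelled trees and for $G(N,d/N)$ with $d$ fixed. For $d<1$ the convergence time is $N^{\Theta(\log N)}$. In the range of Theorem 2, the fraction of inverted pairs is then $e^{-\Theta(\sqrt{\log T})}$, which decays more slowly than any power of $T$.

Theorem 3 also shows that the bound conjectured in [8] fails already on forests of maximum degree 3. Adding $|Y|$ isolated nodes to $Y$ gives an $N$-node forest that needs $2^{\Omega(N^2)}$ iterations for some $h=k\le N/2$, against the conjectured $3^{O(N)}$.

We conjecture that $N^{\Theta(\log N)}$ is also the convergence time for random trees and for $d\ge1$, where we have proved only the lower bound. It also remains open how large $k$ must be, on these random graphs, before the top $k$ ranks alone take superpolynomial time to settle.
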